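\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\II}{\mathbb I}
\newcommand{\WW}{\mathbb W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\dtv}{d_{\rm TV}}
\begin{document}
\title[White Noise Approximation for Warped Diffusion Paths]{White Noise Approximation in Total Variation for Warped I.I.D. Paths of Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent paths of a scalar diffusion, observed on a fixed time interval, are warped by their empirical occupation distribution function. On every compact subinterval of $(0,1)$, the warped noise is shown to converge to a Brownian motion in total variation on path space. In contrast, the noise warped by the true distribution function has a law singular to the Wiener measure for every sample size. The same method shows that the model is asymptotically equivalent, in Le Cam's sense, to a Gaussian white noise experiment. No smoothness of the drift is required: compactness in $\LL^2$ suffices.
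\end{abstract}
\maketitle
\noindent\textbf{MSC2020 subject classifications.} 62B15 ; 62G05 ; 62M05 ; 60F17 ; 60J55.
\tableofcontents

\section{Introduction}
Let $T>0$, $x_0\in\R$, and let $X^1,\dots,X^N$ be independent solutions of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dW_s\textrm{ ; }t\in[0,T],
\end{equation}
driven by Brownian motions $W^1,\dots,W^N$. The paths are observed continuously, $\sigma$ is known, $T$ is fixed and $N\to\infty$.

Nonparametric estimators of $b$ in this model have been studied by Comte and Genon-Catalot \cite{CGC20}, Denis et al. \cite{DDM21} and Marie and Rosier \cite{MR23}, among others. In \cite{MR24}, Marie and Rosier adapt the warped kernel method of regression (see Chagny \cite{CHAGNY15}). Put
\[
\widehat F_N(x):=\frac1{NT}\sum_{i=1}^N\int_0^T\one_{X^i_t\leqslant x}dt,\qquad
\widehat S_N(x):=\frac1{NT}\sum_{i=1}^N\int_0^T\one_{X^i_t\leqslant x}dX^i_t
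\]
and $F_b:=\E(\widehat F_N)$. For a $C^1$ kernel $K$ and $K_h:=h^{-1}K(\cdot/h)$, their computable estimator can be written as the Stieltjes integral
\[
\widetilde b_{N,h}(x):=\int K_h(\widehat F_N(x)-\widehat F_N(y))\,d\widehat S_N(y).
\]
The results of \cite{MR24} concern the version in which $\widehat F_N$ is replaced by the unknown $F_b$, and the selection rule given there needs bandwidths at least of order $N^{-1/3}$.

In Gaussian regression, warping by the empirical distribution function only sorts the errors. They remain a Gaussian white noise because they are independent of the design. In Equation (\ref{sde}) the errors generate the design, and $\widehat F_N$ depends on their whole future. The sorted errors are the increments of
\[
\xi_N(u):=R_N(\widehat F_N^{-1}(u))
\quad\textrm{with}\quad
R_N(x):=\frac1{\sqrt{NT}}\sum_{i=1}^N\int_0^T\one_{X^i_t\leqslant x}dW^i_t.
\]
The question addressed here is whether drift estimation nevertheless reduces to a white noise problem. There are two main results.
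\begin{itemize}
\item On $[\varepsilon,1-\varepsilon]$, the increments of $\xi_N$ converge to those of a Brownian motion \emph{in total variation on path space} (Theorem \ref{thm_tv}). So the two can be coupled to be equal with probability tending to one. It is essential to warp by $\widehat F_N$: with $F_b$, the distance is $1$ for every $N$.
\item When $b$ is unknown on a compact interval, the observation of the $N$ paths is asymptotically equivalent to a Gaussian white noise experiment on \emph{every} $\LL^2$-compact class of drifts (Theorems \ref{thm_local} and \ref{thm_global}). Up to closure, these are all the classes on which $b$ can be estimated with uniform consistency.
\end{itemize}

For one Brownian path, $\xi_1$ is the quantile transform of Assaf, Forman and Pitman \cite{AFP15}. Extending an identity of Jeulin \cite{JEULIN85}, they show that it has the law of the Vervaat transform. For one ergodic path and $T\to\infty$, Negri and Nishiyama \cite{NN09} prove the weak convergence of the analogue of $R_N$. Weak convergence gives no information on the small scales at which kernel estimators work, and we know of no earlier limit theorem in total variation for such processes.

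Asymptotic equivalence with white noise goes back to Brown and Low \cite{BL96} for regression and to Nussbaum \cite{NUSSBAUM96} for density estimation. In both models it fails for H\"older exponents at most $1/2$ (Brown and Zhang \cite{BZ98}). For one long diffusion path, it was established by Delattre and Hoffmann \cite{DH02} and by Dalalyan and Rei\ss\ \cite{DR06,DR07}. The scalar results of \cite{DR06,DR07} need an exponent larger than $1/2$, and \cite{DR07} leaves open what happens below the thresholds obtained there. For independent paths on a fixed horizon, our results show that there is no threshold.

The proofs treat the space variable as a time. They start from Perkins' theorem \cite{PERKINS82} that Brownian local time is a semimartingale in space, which Campese \cite{CAMPESE17} used for limit theorems of another kind. It makes $\xi_N$ a Brownian motion plus a drift. Because the horizon is fixed, this drift remains of order one as $N\to\infty$, so Girsanov's theorem alone gives no convergence. The main new tool is a criterion for convergence in total variation of It\^o processes whose drift does not vanish (Proposition \ref{prop_criterion}).

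Section \ref{sec_tv} presents the limit theorem and Section \ref{sec_lecam} the equivalence theorems. Section \ref{sec_proofs} contains the proofs.
\\ \\
\textbf{Notations and conventions:}
\begin{itemize}
\item $\dtv(P,Q):=\sup_E|P(E)-Q(E)|$. The law of one path with drift $b$ is $\PP_b$, that of $N$ paths is $\PP_b^N$, and $\mathcal L_b(\cdot)$ denotes a law under $\PP_b^N$.
\item For a compact interval $\II$, $\WW_\II$ is the law on $C^0(\II)$ of a Brownian motion vanishing at the left end of $\II$.
\item $\|.\|$ and $\langle .,.\rangle_2$ are the norm and the scalar product of $\LL^2$ on the interval under consideration. The bracket of martingales is $\langle .,.\rangle$.
\item $\ii^2=-1$, $x^\pm:=(\pm x)\vee0$, and $c,C>0$ are constants which do not depend on $N$ and may change from line to line.
\end{itemize}

\section{Total variation limit of the warped noise}\label{sec_tv}
The following assumption is in force throughout. It does not require $b$ to be continuous.

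\begin{assumption}\label{ass_model}
The function $\sigma$ is $C^1$, $\sigma$ and $\sigma'$ are bounded, and $\inf\sigma>0$. The drift belongs to the set $\mathcal B$ of Borel functions such that $|b(x)|\leqslant\mathfrak b(1+|x|)$ on $\R$, where $\mathfrak b>0$ is fixed.
\end{assumption}

\begin{remark}
Equation (\ref{sde}) has a weak solution, unique in law, and the laws $\PP_b$, $b\in\mathcal B$, are mutually equivalent. By the occupation formula, $\widehat F_N$ has a continuous derivative $\widehat f_N$, which is positive inside the interval covered by the paths. Hence $\widehat F_N^{-1}$ is $C^1$ on $(0,1)$ and extends continuously to $[0,1]$. It is shown in Section \ref{sec_proofs} that $F_b$ has a continuous positive derivative $f_b$, and that $\widehat S_N$ and $R_N$ are continuous semimartingales in $x$. They are related by
\begin{equation}\label{signal_noise}
d\widehat S_N=b\,d\widehat F_N+\frac{\sigma}{\sqrt{NT}}\,dR_N.
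\end{equation}
\end{remark}

\begin{theorem}\label{thm_tv}
Let $\varepsilon\in(0,1/2)$, $\II:=[\varepsilon,1-\varepsilon]$, and let $\Theta\subset\mathcal B$ be compact in $\LL^2_{\rm loc}(\R)$. Under Assumption \ref{ass_model},
\[
\sup_{b\in\Theta}\dtv\Big(\mathcal L_b\big((\xi_N(u)-\xi_N(\varepsilon))_{u\in\II}\big),\WW_\II\Big)
\xrightarrow[N\to\infty]{}0.
\]
\end{theorem}

\noindent
Neither the empirical warping nor the trimming can be dispensed with.

\begin{proposition}\label{prop_sharp}
For every $N\geqslant1$ and $b\in\mathcal B$, the distance in Theorem \ref{thm_tv} equals $1$ if $\xi_N$ is replaced by $R_N\circ F_b^{-1}$. It also equals $1$ if $\xi_N$ is kept and $\varepsilon=0$.
\end{proposition}

\noindent
To apply Theorem \ref{thm_tv} to the estimator, consider the local average
\[
\overline b_{N,h}(x):=\int K_h(\widehat F_N(x)-\widehat F_N(y))b(y)\,d\widehat F_N(y),
\]
and call $(x,h)$ \emph{admissible} if $h>0$ and $[\widehat F_N(x)-h,\widehat F_N(x)+h]\subset\II$.

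\begin{corollary}\label{cor_estimator}
In the setting of Theorem \ref{thm_tv}, assume that $\sigma$ is constant and that $K$ is $C^1$ with support in $[-1,1]$. For every $N$ and $b$ there is a Brownian motion $\beta$, on an extension of the probability space, with the following property. With probability tending to $1$ uniformly on $\Theta$,
\[
\widetilde b_{N,h}(x)=\overline b_{N,h}(x)+\frac{\sigma}{\sqrt{NT}}\int K_h(\widehat F_N(x)-u)\,d\beta(u)
\quad\textrm{for all admissible }(x,h).
\]
\end{corollary}

\noindent
Indeed, by (\ref{signal_noise}) the identity always holds with $\xi_N$ in place of $\beta$, and one takes a maximal coupling. Some comments are in order.
\begin{itemize}
\item The identity has no remainder term, and there is no lower bound on $h$. It therefore holds at any data-driven admissible bandwidth.
\item Every measurable functional of the noise can be calibrated as in the white noise model. For instance, D\"umbgen and Spokoiny \cite{DS01} prove that
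\[
\mathfrak T:=\sup_{[v-h,v+h]\subset\II}\left\{\frac{\sqrt h}{\|K\|}\left|\int K_h(v-u)d\beta(u)\right|-\sqrt{2\log\tfrac1{2h}}\right\}
\]
is finite a.s. For every $q\in\R$, the probability that
\[
|\widetilde b_{N,h}(x)-\overline b_{N,h}(x)|\leqslant\frac{\sigma\|K\|}{\sqrt{NTh}}\left(\sqrt{2\log\tfrac1{2h}}+q\right)
\]
for all admissible $(x,h)$ thus tends to $\PP(\mathfrak T\leqslant q)$, uniformly on $\Theta$.
\item The proof of Theorem \ref{thm_tv} does not provide a rate of convergence.
\end{itemize}

\section{Asymptotic equivalence with Gaussian white noise}\label{sec_lecam}
In this section the drift is unknown on a compact interval $I=[A,B]$.

\begin{assumption}\label{ass_class}
The elements of $\Theta\subset\mathcal B$ coincide outside $I$, and $\Theta$ is compact in $\LL^2(I)$.
\end{assumption}

\noindent
Warping makes the noise homoscedastic by a random change of variable, which also moves the signal. For a rough signal it is better to obtain the same effect by a random weight. For $b_0\in\Theta$, consider the statistic
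\[
Y_N^{b_0}(x):=\int_A^x\frac{d\widehat S_N(y)-b_0(y)d\widehat F_N(y)}{\widehat f_N(y)^{1/2}}\textrm{ ; }x\in I.
\]
The integral against $d\widehat S_N$ is the limit in probability of left Riemann sums, and $Y_N^{b_0}:=0$ if $\widehat f_N$ has a zero in $I$. Let $\QQ^N_{b_0,b}$ be the law of the Gaussian process
\begin{equation}\label{gwn}
dY(x)=(b-b_0)(x)\sqrt{f_b(x)}\,dx+\frac{\sigma(x)}{\sqrt{NT}}\,d\beta(x)\textrm{ ; }x\in I,\quad Y(A)=0.
\end{equation}

\begin{theorem}\label{thm_local}
Under Assumptions \ref{ass_model} and \ref{ass_class}, there are Markov kernels $\mathbf M_N^{b_0}$ from $C^0(I)$ to $C^0([0,T])^N$, not depending on $b$, such that for every sequence $r_N\to0$,
\[
\sup_{\substack{b_0,b\in\Theta\\ \|b-b_0\|\leqslant r_N}}
\left\{\dtv\big(\mathcal L_b(Y_N^{b_0}),\QQ^N_{b_0,b}\big)+\dtv\big(\QQ^N_{b_0,b}\mathbf M_N^{b_0},\PP_b^N\big)\right\}
\xrightarrow[N\to\infty]{}0.
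\]
\end{theorem}

\noindent
Since $r_N$ may decrease arbitrarily slowly, any consistent estimator can serve as the centre $b_0$. As in \cite{DR06}, a global Gaussian experiment is then built in two stages. First observe the weak pilot signal
\begin{equation}\label{pilot}
dY'(x)=b(x)dx+N^{-1/5}d\beta'(x)\textrm{ ; }x\in I,
\end{equation}
where $\beta'$ is a Brownian motion. Let $\check b_N=\check b_N(Y')$ be any estimator with finitely many values, all in $\Theta$, such that $\|\check b_N-b\|\to0$ in probability uniformly on $\Theta$. Such estimators exist (see Subsection \ref{proof_global}). Then observe $Y$, with conditional law $\QQ^N_{\check b_N,b}$ given $Y'$. Let $\mathbb G_b^N$ be the law of $(Y',Y)$.

\begin{theorem}\label{thm_global}
Under Assumptions \ref{ass_model} and \ref{ass_class}, the Le Cam distance between $(\PP_b^N)_{b\in\Theta}$ and $(\mathbb G_b^N)_{b\in\Theta}$ tends to $0$. That is, there are Markov kernels $\mathbf M_N$ and $\mathbf M_N'$ such that
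\[
\sup_{b\in\Theta}\left\{\dtv(\PP_b^N\mathbf M_N',\mathbb G_b^N)+\dtv(\mathbb G_b^N\mathbf M_N,\PP_b^N)\right\}\xrightarrow[N\to\infty]{}0.
\]
\end{theorem}

\noindent
The scope of these theorems is as follows.
\begin{itemize}
\item They cover H\"older balls of any positive exponent, balls of functions of bounded variation and bounded sets of monotone functions on $I$.
\item If a class is not totally bounded in $\LL^2(I)$, it contains an infinite separated subset. The Kullback divergences between the corresponding laws $\PP_b^N$ are at most $CN$, so by Fano's lemma there is no uniformly consistent estimator. Otherwise the closure of the class is compact, and the theorems apply.
\item On subsets where $\sqrt N\|(b-b_0)(\sqrt{f_b}-\sqrt{f_{b_0}})\|\to0$ uniformly, $f_b$ may be replaced by $f_{b_0}$ in (\ref{gwn}). This gives the usual linear white noise model.
\item They do not cover drifts which are unknown on the whole line.
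\end{itemize}

\section{Proofs}\label{sec_proofs}

\subsection{Reduction and technical results}
Let $\psi(x):=T^{-1/2}\int_{x_0}^xdz/\sigma(z)$. The process $\psi(X_{Tt})$, $t\in[0,1]$, starts from $0$, has unit diffusion coefficient and has drift $\sqrt T(b/\sigma-\sigma'/2)\circ\psi^{-1}$. This transformation preserves linear growth, changes $\LL^2$ distances between drifts by bounded factors, and leaves $\xi_N$ unchanged. The statistic $Y_N^{b_0}$ and the process (\ref{gwn}) are both recovered from their transformed versions by the same bijection
\[
y\longmapsto\int_A^\cdot\sigma(T\psi')^{-1/2}\,d(y\circ\psi).
\]
Hence, except in Subsection \ref{proof_global}, we assume that
\[
\sigma=1,\quad T=1,\quad x_0=0.
\]

For one path $X$, let $L(x)$ be the continuous occupation density at time $1$. Then $\widehat f_N=N^{-1}\sum_iL^i$ and $f_b=\E_b(L)$. By Tanaka's formula, under $\PP_b$,
\begin{equation}\label{tanaka}
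M^b(x):=\frac12L(x)+X_1\wedge x-0\wedge x-\int_{-\infty}^xb(y)L(y)dy=\int_0^1\one_{X_t\leqslant x}dW_t.
\end{equation}
Let $(\mathcal G_x)_{x\in\R}$ be the usual augmentation of the filtration generated by $(L(x),X_1\wedge x)_{x\in\R}$. It is the same under every $\PP_b$.

\begin{proposition}\label{prop_space}
For every $b\in\mathcal B$,
\[
M^b=m^b+\int_{-\infty}^\cdot D^b(y)dy,
\]
where $m^b$ is a continuous $(\PP_b,\mathcal G)$-martingale with bracket $\int_{-\infty}^\cdot L(y)dy$, the process $D^b$ is progressive, and $\E_b(D^b(y))=0$ for a.e. $y$. Moreover, let $J$ be a compact interval and $L^*:=\max_JL$. With norms taken in $\LL^2(J)$, and with positive constants depending only on $J$ and $\mathfrak b$:
\begin{enumerate}
\item For all $b,b'\in\mathcal B$ and $x\in J$,
\[
\E_{b'}(e^{cL^*+c\|D^b\|})\leqslant C,\quad\E_b(e^{cL(x)^2})\leqslant C\quad\textrm{and}\quad f_1\leqslant f_b(x)\leqslant f_2.
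\]
\item $f_b$ is absolutely continuous on $J$, and $\E_b(\sup_J|\widehat f_N-f_b|^2)\leqslant C/N$.
\item If $b_n\to b$ in $\LL^2_{\rm loc}$, with $b_n,b\in\mathcal B$, then $\dtv(\PP_{b_n},\PP_b)\to0$ and $f_{b_n}\to f_b$ uniformly on $J$. In addition, $m^b-m^{b_n}=\int_{-\infty}^\cdot\rho_n(y)dy$ with
\[
\E_{b_n}(\|\rho_n\|^2+\|D^{b_n}-D^b\|^2)\longrightarrow0.
\]
\end{enumerate}
\end{proposition}

\noindent
By (1), the identity
\begin{equation}\label{space_time}
\int_J\varphi\,dM^b=\int_0^1(\varphi\one_J)(X_t)dW_t
\end{equation}
extends from step functions to all $\varphi\in\LL^2(J)$. We also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{tv_cs}
|\E_P(V)-\E_Q(V)|^2\leqslant2\dtv(P,Q)\big(\E_P(|V|^2)+\E_Q(|V|^2)\big).
\end{equation}

The second technical result is the convergence criterion. Let $\II=[t_*,t^*]$. For each $N$, let $(\mathcal H^N_t)_{t\in\II}$ be a filtration satisfying the usual conditions on some probability space. Let $\beta_N$ be an $\mathcal H^N$-Brownian motion with $\beta_N(t_*)=0$, and let $v_N$ be a progressive process with $\|v_N\|<\infty$ a.s.

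\begin{proposition}\label{prop_criterion}
Assume that there is a constant $C_0$ with the following property. For every $\delta>0$ there are $d\geqslant1$, times $t_j\in\II$, deterministic real functions $g_j,\kappa_j\in\LL^2(\II)$ $(1\leqslant j\leqslant d)$ and random vectors $\zeta_N\in\R^d$ such that:
\begin{enumerate}[\rm(a)]
\item $g_j=0$ before $t_j$, $\kappa_j=0$ after $t_j$, $\zeta_{N,j}$ is $\mathcal H^N_{t_j}$-measurable, and
\[
\Big\|\sum_jg_j\otimes\kappa_j\Big\|_{\LL^2(\II^2)}\leqslant C_0.
\]
\item $\zeta_N$ converges in law, and $\limsup_N\PP(\|v_N-\sum_j\zeta_{N,j}g_j\|>\delta)\leqslant\delta$.
\item For every $\theta\in\R^d$, the martingale $\Pi_N(t):=\E(e^{\ii\theta\cdot\zeta_N}|\mathcal H^N_t)$ satisfies
\[
\left\|\frac{d\langle\Pi_N,\beta_N\rangle}{dt}-\ii(\theta\cdot\kappa)\Pi_N\right\|\longrightarrow0\quad\textrm{in probability.}
\]
\end{enumerate}
Then the laws of $\beta_N+\int_{t_*}^\cdot v_N(t)dt$ converge in total variation on $C^0(\II)$.
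\end{proposition}

\noindent
Condition (c) says that, in the limit, the drift depends on $\beta_N$ only through the linear functionals $\int\kappa_jd\beta_N$. It excludes drifts which are encoded in finer and finer details of $\beta_N$. Propositions \ref{prop_criterion} and \ref{prop_space} are proved in Subsections \ref{proof_criterion} and \ref{proof_space}.

\subsection{Proof of Theorem \ref{thm_tv}}\label{proof_tv}
Let $b_N\to b$ in $\LL^2_{\rm loc}$, with $b_N,b\in\mathcal B$, and work under $\PP_{b_N}^N$. Let $\mathcal G^N$ be the usual augmentation of the product of the $N$ filtrations $\mathcal G$. For a functional $V$ of one path, put $\overline V:=N^{-1/2}\sum_iV(X^i)$. With $m:=m^{b_N}$ and $D:=D^{b_N}$,
\[
R_N=\overline m+\int_{-\infty}^\cdot\overline D(y)dy\quad\textrm{and}\quad\langle\overline m\rangle=\widehat F_N.
\]
Two normalizations are treated together, the second one being needed for Theorem \ref{thm_local}.
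\begin{itemize}
\item[(W)] \emph{Warping.} Let $\II:=[\varepsilon,1-\varepsilon]$, $J:=F_b^{-1}([\varepsilon/2,1-\varepsilon/2])$, $a_N:=\widehat F_N^{-1}$, $a:=F_b^{-1}$ and
\[
\beta_N:=\overline m\circ a_N-\overline m(a_N(\varepsilon)),\quad
\mathcal T_N\varphi:=(\varphi/\widehat f_N)\circ a_N,\quad
\mathcal T\varphi:=(\varphi/f_b)\circ a.
\]
\item[(S)] \emph{Studentization.} Let $\II=J:=I$, let $a_N$ and $a$ be the identity, and let $\tau_N:=\inf\{x\geqslant A:\widehat f_N(x)\leqslant f_1/2\}$. Add an independent Brownian motion $\beta''$ to $\mathcal G^N$, and put
\[
d\beta_N:=\one_{x<\tau_N}\widehat f_N^{-1/2}d\overline m+\one_{x\geqslant\tau_N}d\beta'',\quad
\mathcal T_N\varphi:=\one_{x<\tau_N}\widehat f_N^{-1/2}\varphi,\quad
\mathcal T\varphi:=f_b^{-1/2}\varphi.
\]
\end{itemize}
In both cases the $a_N(t)$ are stopping times, and by L\'evy's theorem $\beta_N$ is a Brownian motion for $\mathcal H^N_t:=\mathcal G^N_{a_N(t)}$.

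\begin{proposition}\label{prop_both}
In cases {\rm(W)} and {\rm(S)}, let $\eta_N$ be $\mathcal H^N$-progressive with $\|\eta_N\|\to0$ in probability, and let $v_N:=\mathcal T_N\overline D+\eta_N$. Then the law of $\beta_N+\int_{t_*}^\cdot v_N(t)dt$ converges to $\WW_\II$ in total variation.
\end{proposition}

\noindent
In case (W) with $\eta_N=0$, this process is $\xi_N-\xi_N(\varepsilon)$. Every sequence in $\Theta$ has a convergent subsequence, so Proposition \ref{prop_both} implies Theorem \ref{thm_tv}.

\subsubsection*{Steps of the proof of Proposition \ref{prop_both}}
Steps 1 to 3 check the conditions of Proposition \ref{prop_criterion}, and Step 4 identifies the limit.

\medskip\noindent\textbf{Step 1: the operators $\mathcal T_N$.}
By Proposition \ref{prop_space}.(2,3) and the law of large numbers at the left end of $J$, $\widehat f_N\to f_b$ and $\widehat F_N\to F_b$ uniformly on $J$, in probability. So $a_N\to a$ uniformly on $\II$ in probability. With probability tending to $1$, $a_N(\II)\subset J$ and $\mathcal T_N:\LL^2(J)\to\LL^2(\II)$ has norm at most $C$. Consequently,
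\begin{equation}\label{TN}
\|\mathcal T_N\varphi-\mathcal T\varphi\|\longrightarrow0\quad\textrm{in probability,}
\end{equation}
first for continuous $\varphi$, and then for every $\varphi\in\LL^2(J)$ by density.

\medskip\noindent\textbf{Step 2: conditions (a) and (b).}
Let $\lambda\in(0,1)$. By the density of simple processes, there are disjoint intervals $J_j=(x_j,x_j']\subset J$ and bounded real random variables $V_j$ such that
\[
\E_b(\|D^b-\widetilde D\|^2)\leqslant\lambda\quad\textrm{with}\quad\widetilde D:=\sum_{j=1}^dV_j\one_{J_j},
\]
and such that $V_j$ is $\mathcal G_{y_j}$-measurable for some $y_j<x_j$. The strict inequality is obtained by shortening the intervals slightly. By Proposition \ref{prop_space}.(1,3) and (\ref{tv_cs}),
\[
\limsup_N\E_{b_N}(\|D-\widetilde D\|^2)\leqslant\lambda.
\]
Put $\zeta_{N,j}:=\overline{V_j-\E_{b_N}(V_j)}$. The summands are bounded and their covariances converge, so $\zeta_N$ converges in law. Since $D$ is centred and the paths are independent,
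\[
\E\Big(\Big\|\overline D-\sum_j\zeta_{N,j}\one_{J_j}\Big\|^2\Big)\leqslant\E_{b_N}(\|D-\widetilde D\|^2).
\]
With $g_j:=\mathcal T\one_{J_j}$, Step 1 and Markov's inequality give (b) as soon as $\lambda\leqslant c\delta^3$.

Define $\alpha_j\in\LL^2(J)$ by
\[
\langle\alpha_j,\varphi\rangle_2=\E_b\Big(V_j\int_J\varphi\,dm^b\Big)\textrm{ ; }\forall\varphi\in\LL^2(J).
\]
Then $\|\alpha_j\|^2\leqslant f_2\E_b(V_j^2)$, and $\alpha_j=0$ to the right of $y_j$. Put $\kappa_j:=\mathcal T\alpha_j$. The $g_j$ have disjoint supports, so
\[
\Big\|\sum_jg_j\otimes\kappa_j\Big\|^2=\sum_j\|g_j\|^2\|\kappa_j\|^2\leqslant C\E_b(\|\widetilde D\|^2)\leqslant C_0^2,
\]
where $C_0$ does not depend on $\lambda$.

Discard the indices with $a^{-1}(x_j)\geqslant t^*$, for which $g_j=0$. For the others put $t_j:=a^{-1}(x_j)\vee t_*$. The support conditions in (a) hold. Since $a(t_j)>y_j$, the event $\{a_N(t_j)\geqslant y_j\}$ has probability tending to $1$. Multiplying $\zeta_{N,j}$ by its indicator makes it $\mathcal H^N_{t_j}$-measurable. This does not affect (b). It changes $e^{\ii\theta\cdot\zeta_N}$ by $o(1)$ in $\LL^2(\PP)$, so by the inequalities of Doob and Kunita--Watanabe it does not affect (c) either. We therefore check (c) for the unmodified $\zeta_N$.

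\medskip\noindent\textbf{Step 3: condition (c).}
For a square integrable functional $V$ of one path, define $\mathcal AV$ by
\[
d\langle\E_{b_N}(V|\mathcal G_\cdot),m\rangle=(\mathcal AV)(x)dx.
\]
The map $\mathcal A$ is linear and vanishes on constants. By the Kunita--Watanabe decomposition, $\mathcal AV=HL$ with $\E_{b_N}(\int|H|^2L)\leqslant\E_{b_N}(|V|^2)$. Since $\|\mathcal AV\|^2\leqslant L^*\int|H|^2L$, H\"older's inequality gives
\begin{equation}\label{A_bound}
\E_{b_N}(\|\mathcal AV\|^{3/2})\leqslant C\,\E_{b_N}(|V|^2)^{3/4}.
\end{equation}

Fix $\theta$, and take the bounded variable $V:=\sum_j\theta_j(V_j-\E_{b_N}(V_j))$. Let $\chi(x):=\E_{b_N}(e^{\ii V/\sqrt N}|\mathcal G_x)$, and let $\chi^i$ be its value on $X^i$. By independence,
\[
\Pi(x):=\E(e^{\ii\theta\cdot\zeta_N}|\mathcal G^N_x)=\prod_{i=1}^N\chi^i(x),
\]
and $d\langle\Pi,\overline m\rangle=\pi(x)dx$ with
\[
\pi=\frac1{\sqrt N}\sum_{i=1}^N\Big(\prod_{l\neq i}\chi^l\Big)(\mathcal Ae^{\ii V/\sqrt N})(X^i).
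\]
We have $|\prod_{l\neq i}\chi^l-\Pi|\leqslant|1-\chi^i|\leqslant CN^{-1/2}$ and $|\sqrt N(e^{\ii V/\sqrt N}-1)-\ii V|\leqslant CN^{-1/2}$. So, by (\ref{A_bound}),
\[
\E\Big\|\pi-\ii\Pi\,\frac1N\sum_{i=1}^N(\mathcal AV)(X^i)\Big\|\leqslant CN^{-1/2}.
\]
By (\ref{A_bound}) and a truncation of $\|\mathcal AV\|$ at level $N^{2/3}$,
\[
\E\Big\|\frac1N\sum_{i=1}^N(\mathcal AV)(X^i)-\E_{b_N}(\mathcal AV)\Big\|\leqslant CN^{-1/3}.
\]
Next, for real $\varphi$ with $\|\varphi\|\leqslant1$,
\[
\langle\E_{b_N}(\mathcal AV),\varphi\rangle_2=\sum_j\theta_j\E_{b_N}\Big(V_j\int_J\varphi\,dm^{b_N}\Big).
\]
By Proposition \ref{prop_space}.(3), one may replace $m^{b_N}$ by $m^b$, and then by (\ref{tv_cs}) $\E_{b_N}$ by $\E_b$, with errors tending to $0$ uniformly in $\varphi$. Thus $\E_{b_N}(\mathcal AV)\to\theta\cdot\alpha$ in $\LL^2(J)$, and
\[
\E\|\pi-\ii(\theta\cdot\alpha)\Pi\|\longrightarrow0.
\]
Finally, $\Pi_N=\Pi\circ a_N$ by optional stopping, $d\langle\Pi_N,\beta_N\rangle=(\mathcal T_N\pi)dt$, and $\mathcal T_N((\theta\cdot\alpha)\Pi)=\Pi_N\mathcal T_N(\theta\cdot\alpha)$. Condition (c) now follows from Step 1.

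\medskip\noindent\textbf{Step 4: the limit.}
By Proposition \ref{prop_criterion}, the laws converge in total variation. It remains to compute the limit of the finite-dimensional distributions, for which $\eta_N$ is irrelevant.

In case (W), $R_N(a_N(t))-R_N(a(t))\to0$ in probability. Indeed, the martingale part is the increment of a Brownian motion between the times $t$ and $\widehat F_N(a(t))\to t$. With probability tending to $1$, the other part is at most $|a_N(t)-a(t)|^{1/2}\|\overline D\|$. In case (S), $\widehat f_N\to f_b$ uniformly, so the process differs at each $x$ from $\int_A^xf_b^{-1/2}dR_N$ by a term tending to $0$ in probability.

By (\ref{space_time}), in both cases we are left with
\[
\frac1{\sqrt N}\sum_{i=1}^N\int_0^1\varphi_t(X^i_s)dW^i_s,
\]
where $\varphi_t=\one_{(a(\varepsilon),a(t)]}$ in case (W) and $\varphi_t=\one_{[A,t]}f_b^{-1/2}$ in case (S). The summands are i.i.d. and centred, with bounded fourth moments, and their covariances are $\int\varphi_t\varphi_{t'}f_{b_N}\to t\wedge t'-t_*$. Lyapunov's theorem shows that the limit is $\WW_\II$.\qed

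\subsection{Proof of Proposition \ref{prop_sharp}}
The process $R_N\circ F_b^{-1}$ is a continuous semimartingale with quadratic variation $\widehat F_N\circ F_b^{-1}$. Choose a subsequence of the dyadic partitions of $\II$ along which its quadratic sums converge uniformly a.s. The set of paths whose quadratic variation along this subsequence is $u\mapsto u-\varepsilon$ has Wiener measure $1$. Our process belongs to this set only if $\widehat f_N=f_b$ on $F_b^{-1}(\II)$. This event is null, because $f_b$ is positive and absolutely continuous, while by (\ref{tanaka}) $\widehat f_N$ has quadratic variation $4N^{-1}\int\widehat f_N$.

Now let $\varepsilon=0$. Almost surely, the lowest point of the $N$ paths lies strictly below $0$ and all the $X^i_1$. For $x$ close enough to this point, (\ref{tanaka}) gives $R_N(x)\geqslant-\sqrt N\int_{-\infty}^xb\,d\widehat F_N$. Hence $\liminf_{u\downarrow0}\xi_N(u)/u>-\infty$ a.s. This event has Wiener measure $0$.\qed

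\subsection{Proof of Theorem \ref{thm_local}}
With the constants of Proposition \ref{prop_space} for $J=I$, let
\[
G_N:=\{f_1/2<\widehat f_N<2f_2\textrm{ on }I\}.
\]
This event does not depend on the drift, and its probability tends to $1$ uniformly on $\mathcal B$. For large $N$, let $\mathbf M_N^{b_0}$ be a regular conditional distribution of $(X^1,\dots,X^N)$ given $Y_N^{b_0}$ under $\PP^N_{b_0}(\cdot|G_N)$.

By compactness, it suffices to consider sequences $b_N$ and $b_{0,N}$ in $\Theta$ with a common limit. Write $\PP:=\PP^N_{b_N}$, $\PP^0:=\PP^N_{b_{0,N}}$, $\QQ:=\QQ^N_{b_{0,N},b_N}$, $Y:=Y_N^{b_{0,N}}$ and $\mathbf M:=\mathbf M_N^{b_{0,N}}$. Use the notation of case (S), and put
\[
g:=b_N-b_{0,N},\quad\mu:=\sqrt Ngf_{b_N}^{1/2},\quad\eta:=\sqrt Ng(\widehat f_N^{1/2}-f_{b_N}^{1/2}),
\]
together with $v:=\mathcal T_N\overline D$ and $\xi^\circ:=\beta_N+\int_A^\cdot v$.

\medskip\noindent\textbf{Step 1: the law of $Y$.}
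On $G_N$ we have $d\xi^\circ=\widehat f_N^{-1/2}dR_N$, so (\ref{signal_noise}) gives
\begin{equation}\label{Y_dec}
\sqrt N\,dY=(\mu+\eta)dx+d\xi^\circ.
\end{equation}
The process $\eta$ is progressive, and $\E(\|\eta\|^2)\leqslant C\|g\|^2\to0$ by Proposition \ref{prop_space}.(2). The function $\mu$ is deterministic, and $\dtv$ is invariant under translations. Hence Proposition \ref{prop_both} gives $\dtv(\PP\circ Y^{-1},\QQ)\to0$.

\medskip\noindent\textbf{Step 2: the likelihood.}
Let $\Lambda(Y):=\exp(\sqrt N\int\mu\,dY-\|\mu\|^2/2)$. Approximating $\mu$ by step functions shows that this is a.s. a Borel function of $Y$. By Girsanov's theorem and (\ref{space_time}), on $G_N$,
\[
\log\frac{d\PP}{d\PP^0}=\sqrt N\int g\,dR_N+\frac N2\int g^2\widehat f_N=\int(\mu+\eta)d\xi^\circ+\frac12\|\mu+\eta\|^2.
\]
Together with (\ref{Y_dec}), this shows that the measure $\widetilde\PP:=\one_{G_N}\Lambda(Y)\PP^0$ has density
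\[
\Gamma_N:=\one_{G_N}\exp\left(-\int\eta\,d\beta_N-\langle\eta,v\rangle_2-\frac12\|\eta\|^2\right)
\]
with respect to $\PP$. Since $\|v\|\leqslant C\|\overline D\|$ is bounded in probability, $\Gamma_N\to1$ in probability.

\medskip\noindent\textbf{Step 3: uniform integrability.}
We have $\E(\exp(-4\int\eta\,d\beta_N-8\|\eta\|^2))\leqslant1$. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{Gamma2}
\E(\Gamma_N^2)^2\leqslant\E\big(\one_{G_N}\exp(6\|\eta\|^2+4\|\eta\|\|v\|)\big).
\end{equation}
We may assume that $0<\|g\|\leqslant1$. Put $\Delta:=\|\eta\|/\|g\|$. Then
\[
\Delta^2\leqslant\frac1{f_1}\int_IN(\widehat f_N-f_{b_N})^2(x)\frac{g(x)^2}{\|g\|^2}dx.
\]
By Proposition \ref{prop_space}.(1), the variables $\sqrt N(\widehat f_N-f_{b_N})(x)$ are sub-Gaussian, uniformly in $x\in I$ and $N$. Jensen's inequality gives $\E(e^{c\Delta^2})\leqslant C$. Also, $\Delta\leqslant C\sqrt N$ on $G_N$.

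Next, $\overline D$ is a normalized sum of i.i.d. centred vectors of $\LL^2(I)$ with $\E(e^{c\|D\|})\leqslant C$. Bernstein's inequality in Hilbert spaces (Pinelis \cite{PINELIS94}) gives
\[
\PP(\|\overline D\|>r)\leqslant2\exp(-c\min(r^2,r\sqrt N))\textrm{ ; }\forall r>0.
\]
So $\Omega:=\min(\|\overline D\|^2,\sqrt N\|\overline D\|)$ satisfies $\E(e^{c\Omega})\leqslant C$. On $G_N$, considering separately the cases $\|\overline D\|\leqslant\sqrt N$ and $\|\overline D\|>\sqrt N$, we get $\Delta\|\overline D\|\leqslant\Delta^2+C\Omega$. The exponent in (\ref{Gamma2}) is therefore at most $C\|g\|(\Delta^2+\Omega)$. Since $\|g\|\to0$, $\E(\Gamma_N^2)$ is bounded for large $N$. With Step 2, this yields $\E|\Gamma_N-1|\to0$.

\medskip\noindent\textbf{Step 4: conclusion.}
The density of $\widetilde\PP$ with respect to $\PP^0(\cdot|G_N)$ is a function of $Y$. Hence $\widetilde\PP=(\widetilde\PP\circ Y^{-1})\mathbf M$, and
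\[
\dtv(\QQ\mathbf M,\PP)\leqslant\dtv(\QQ,\PP\circ Y^{-1})+2\E|\Gamma_N-1|\longrightarrow0.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm_global}}\label{proof_global}
We return to the original coordinates. The bounds $f_1\leqslant f_b\leqslant f_2$ and Proposition \ref{prop_space}.(2) remain valid on $I$, with other constants. All the convergences below are uniform on $\Theta$.

First, uniformly consistent estimators with finitely many values exist. For $g\in\Theta$, the contrast $\int_Ig^2d\widehat F_n-2\int_Ig\,d\widehat S_n$ has mean $\|(g-b)\sqrt{f_b}\|^2-\|b\sqrt{f_b}\|^2$ and variance at most $C/n$. It suffices to minimize it over a finite net of $\Theta$ whose mesh tends to $0$ slowly enough. For (\ref{pilot}), use the contrast $\|g\|^2-2\int g\,dY'$.

For any such estimator there is a sequence $r_N\to0$ which bounds its error with probability tending to $1$. Theorem \ref{thm_local} can therefore be applied conditionally, with this estimator as the centre. In particular, the kernel $\mathbf M_N((y',y),\cdot):=\mathbf M_N^{\check b_N(y')}(y,\cdot)$ has the required property.

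To construct $\mathbf M_N'$, split the paths into groups of sizes $n$, $n$ and $N-2n$, where $n:=\lfloor\sqrt N\rfloor$. We use the following consequence of the Cameron--Martin formula. For two models with noise $\sigma(kT)^{-1/2}d\beta$, the total variation distance is at most $C\sqrt k$ times the $\LL^2$ distance between the signals.

From the first group, compute a consistent estimator $\widehat b$ as above and $\widetilde f:=(\widehat f_n\vee f_1)\wedge f_2$. From the second group, compute $Y_n^{\widehat b}$. Given the first group, its law is close in total variation to $\QQ^n_{\widehat b,b}$. In this law $f_b$ may be replaced by $\widetilde f$, because
\[
\sqrt n\,\|b-\widehat b\|\sup_I|\widetilde f-f_b|\longrightarrow0\quad\textrm{in probability.}
\]
After this replacement, $\widehat b\,dx+\widetilde f^{-1/2}dY$ has signal $b$ and the known noise variance $\sigma^2/(nT\widetilde f)=O(N^{-1/2})$. For large $N$, adding an independent noise raises this variance to $N^{-2/5}$. The result is a process $Y'$, independent of the third group, whose law is within $o(1)$ of that of (\ref{pilot}).

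From the third group, compute $(1-2n/N)^{1/2}Y_{N-2n}^{\check b_N(Y')}$. By Theorem \ref{thm_local}, its conditional law is close to that of (\ref{gwn}) with $b_0=\check b_N$ and with the signal multiplied by $(1-2n/N)^{1/2}$. Removing this factor costs at most $CnN^{-1/2}\|b-\check b_N\|$, which tends to $0$ in probability.\qed

\subsection{Proof of Proposition \ref{prop_criterion}}\label{proof_criterion}
Fix $\delta>0$. We construct a probability measure $\nu_\delta$ such that
\begin{equation}\label{goal}
\limsup_N\dtv\Big(\mathcal L\Big(\beta_N+\int_{t_*}^\cdot v_N\Big),\nu_\delta\Big)\leqslant(C_1+3)\delta
\quad\textrm{with}\quad C_1:=\sqrt2e^{C_0^2}.
\end{equation}
Since $\delta$ is arbitrary, the laws then form a Cauchy sequence for $\dtv$, and so they converge.

\medskip\noindent\textbf{Step 1: asymptotic orthogonality.}
Put $U_{N,j}:=\zeta_{N,j}-\int\kappa_jd\beta_N$, which is $\mathcal H^N_{t_j}$-measurable. We claim that $U_N$ converges in law to some $U$, and that
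\begin{equation}\label{orth}
\E\Big(\phi(U_N)\int_\II H_Nd\beta_N\Big)\longrightarrow0
\end{equation}
whenever $\phi$ is bounded and a.s. continuous at $U$, and the $H_N$ are progressive with $\sup_N\E(\|H_N\|^2)<\infty$.

Fix $\theta\in\R^d$, and put $k:=\theta\cdot\kappa$,
\[
\varrho_N:=\frac{d\langle\Pi_N,\beta_N\rangle}{dt}-\ii k\Pi_N
\quad\textrm{and}\quad
E_N(t):=\exp\Big(-\ii\int_{t_*}^tk\,d\beta_N-\frac12\int_{t_*}^tk^2\Big).
\]
We have $\E(\|\varrho_N\|^2)\leqslant2+2\|k\|^2$, so (c) gives $\E(\|\varrho_N\|^{3/2})\to0$. By It\^o's formula,
\[
d(\Pi_NE_N)=E_N(d\Pi_N-\ii k\Pi_Nd\beta_N)-\ii kE_N\varrho_Ndt.
\]
Assume first that $\|H_N\|\leqslant R$ a.s. for a constant $R$, and let $O_N:=y+\int_{t_*}^\cdot H_Nd\beta_N$ with $y\in\R$. Then
\[
\Pi_NE_NO_N-\int_{t_*}^\cdot E_N\varrho_N(H_N-\ii kO_N)dt
\]
is a local martingale with integrable supremum, hence a martingale. The integral in it is bounded by $\|\varrho_N\|(R+\|k\|\sup|O_N|)$, whose expectation tends to $0$ by H\"older's inequality. Therefore
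\[
e^{-\|k\|^2/2}\,\E\big(e^{\ii\theta\cdot U_N}O_N(t^*)\big)=y\,\E(e^{\ii\theta\cdot\zeta_N})+o(1).
\]
Taking $y=1$ and $H_N=0$ proves that $U_N$ converges in law. Taking $y=0$ proves (\ref{orth}) for trigonometric polynomials $\phi$ and bounded $\|H_N\|$.

In general, stopping the integral when $\int H_N^2$ reaches $R^2$ changes it by at most $\E(\|H_N\|^2)/R$ in $\LL^1(\PP)$. Moreover, trigonometric polynomials $p$ are dense in $\LL^2$ of the law of $U$, and $\E(|\phi-p|^2(U_N))\to\E(|\phi-p|^2(U))$. The claim follows.

\medskip\noindent\textbf{Step 2: removal of the linear part.}
Let $\mathcal Vw:=\sum_j\langle\kappa_j,w\rangle_2g_j$. By (a), this is a nilpotent Volterra operator. So $\mathcal R:=({\rm Id}+\mathcal V)^{-1}$ is a polynomial in $\mathcal V$. It maps progressive processes to progressive processes, and $\widetilde g_j:=\mathcal Rg_j$ vanishes before $t_j$.

If $w=\mathcal R\varphi$ and $\ell(s):=\|\sum_jg_j(s)\kappa_j\|^2$, then
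\[
\int_{t_*}^tw^2\leqslant2\|\varphi\|^2+2\int_{t_*}^t\ell(s)\Big(\int_{t_*}^sw^2\Big)ds.
\]
Since $\int\ell\leqslant C_0^2$, Gronwall's lemma shows that $\mathcal R$ has norm at most $C_1$. Put
\[
w_N:=\sum_jU_{N,j}\widetilde g_j+\mathcal R\Big(v_N-\sum_j\zeta_{N,j}g_j\Big)
\quad\textrm{and}\quad\gamma_N:=\beta_N+\int_{t_*}^\cdot w_N.
\]
Then $w_N+\mathcal Vw_N=v_N-\sum_jg_j\int\kappa_jd\beta_N$, which means that
\[
\beta_N+\int_{t_*}^\cdot v_N=\Phi(\gamma_N)
\quad\textrm{with}\quad
\Phi(\gamma):=\gamma+\sum_j\Big(\int_\II\kappa_jd\gamma\Big)\int_{t_*}^\cdot g_j.
\]
The measurable map $\Phi$ does not depend on $N$. It is defined $\WW_\II$-a.e., which is enough because $\|w_N\|<\infty$ a.s. implies $\mathcal L(\gamma_N)\ll\WW_\II$. It thus suffices to prove (\ref{goal}) for $\gamma_N$.

\medskip\noindent\textbf{Step 3: discretization of the drift.}
Let $\delta':=(C_1+1)\delta$. Apply to each coordinate of $U_N$ and $U$ a step function with finitely many jumps, none of them at an atom of a coordinate of $U$. Call the results $\widetilde U_N$ and $\widetilde U$. By tightness and (b), the step function can be chosen such that
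\[
\limsup_N\PP(\|w_N-\widetilde w_N\|>\delta')\leqslant2\delta
\quad\textrm{with}\quad\widetilde w_N:=\sum_j\widetilde U_{N,j}\widetilde g_j.
\]
Replace $w_N$ by $\widetilde w_N$ after the first time at which $\int(w_N-\widetilde w_N)^2$ reaches $\delta'^2$. This modifies $\gamma_N$ only on the above event, and we keep the same notation. Now $\|w_N-\widetilde w_N\|\leqslant\delta'$, and $\|w_N\|$ is bounded by a constant which does not depend on $N$.

\medskip\noindent\textbf{Step 4: change of measure.}
Let
\[
Z_N(t):=\exp\Big(-\int_{t_*}^tw_Nd\beta_N-\frac12\int_{t_*}^tw_N^2\Big)\quad\textrm{and}\quad Q_N:=Z_N(t^*)\PP.
\]
Under $Q_N$, $\gamma_N$ is an $\mathcal H^N$-Brownian motion. For each of the finitely many possible values $u$ of $\widetilde U_N$, let
\[
G_u(\gamma):=\exp\Big(\sum_ju_j\int\widetilde g_jd\gamma-\frac12\Big\|\sum_ju_j\widetilde g_j\Big\|^2\Big).
\]
The density of $\PP$ with respect to $Q_N$ is the stochastic exponential of $\int w_Nd\gamma_N$. The stochastic exponential of $\int\widetilde w_Nd\gamma_N$ is $G_{\widetilde U_N}(\gamma_N)$, because $\widetilde U_{N,j}$ is $\mathcal H^N_{t_j}$-measurable and $\widetilde g_j$ vanishes before $t_j$. The Kullback divergence between the two corresponding probability measures is at most $\delta'^2/2$. Let $\Psi_N:C^0(\II)\to[-1,1]$ be arbitrary Borel functions. By Pinsker's inequality,
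\begin{equation}\label{pinsker}
\Big|\E(\Psi_N(\gamma_N))-\sum_u\E\big(\one_{\widetilde U_N=u}Z_N(t^*)(\Psi_NG_u)(\gamma_N)\big)\Big|\leqslant\delta'.
\end{equation}

Fix $u$. By It\^o's representation theorem under $Q_N$, $(\Psi_NG_u)(\gamma_N)$ is the terminal value of a $Q_N$-martingale
\[
P_N=\int\Psi_NG_u\,d\WW_\II+\int_{t_*}^\cdot P_N'\,d\gamma_N.
\]
Then $Z_NP_N$ is a $\PP$-martingale, and
\[
d(Z_NP_N)=Z_N(P_N'-P_Nw_N)d\beta_N.
\]
The second moment of its terminal value is at most $\E(Z_N(t^*)^3)^{1/2}(\int G_u^4d\WW_\II)^{1/2}$, which is bounded in $N$. So (\ref{orth}) applies to this stochastic integral, and
\[
\E\big(\one_{\widetilde U_N=u}Z_N(t^*)(\Psi_NG_u)(\gamma_N)\big)=\PP(\widetilde U=u)\int\Psi_NG_u\,d\WW_\II+o(1).
\]
The sequence $(\Psi_N)$ is arbitrary. By (\ref{pinsker}), the upper limit of the distance from $\mathcal L(\gamma_N)$ to the probability measure $\sum_u\PP(\widetilde U=u)G_u\WW_\II$ is therefore at most $\delta'$. Adding the error $2\delta$ of Step 3 gives (\ref{goal}).\qed

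\subsection{Proof of Proposition \ref{prop_space}}\label{proof_space}
\mbox{}\\
\textbf{Step 1: comparison of the laws $\PP_b$.}
Let $b,b'\in\mathcal B$ and $g:=b'-b$. If $W$ is the driving Brownian motion under $\PP_{b'}$, then
\[
Z:=\frac{d\PP_{b'}}{d\PP_b}=\exp\Big(\int_0^1g(X_t)dW_t+\frac12\int_0^1g(X_t)^2dt\Big).
\]
By Gronwall's lemma, $\sup|X|\leqslant C(1+\sup|W|)$. So $\E_{b'}(\exp(c\int_0^1g(X_t)^2dt))\leqslant C$. Choose $p>0$ with $2(2p^2+p)\leqslant c$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Zp}
\E_{b'}(Z^p)^2\leqslant\E_{b'}\Big(\exp\Big((2p^2+p)\int_0^1g(X_t)^2dt\Big)\Big)\leqslant C.
\end{equation}
With $r:=p/(1+p)$, H\"older's inequality applied to $V^r=(V/Z)^rZ^r$ gives
\begin{equation}\label{transfer}
\E_{b'}(V^r)\leqslant C\,\E_b(V)^r\quad\textrm{for every }V\geqslant0.
\end{equation}
Thus exponential moment bounds pass from one law to all the others. Under $\PP_0$, $L(x)$ has the law of $(|X_1|-|x|)^+$. Using (\ref{transfer}) in both directions gives the last two bounds in (1).

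\medskip\noindent\textbf{Step 2: the Brownian case.}
Put $s(x):=1-\int_{-\infty}^xL$ and $z(x):=L(x)/2+x^-$. Perkins' theorem \cite{PERKINS82} (see also Jeulin \cite{JEULIN85}) states that under $\PP_0$,
\[
L=2m^0+\int_{-\infty}^\cdot\Upsilon(y)dy,
\]
where $m^0$ is a continuous martingale for the excursion filtration of $(X_t)_{t\leqslant1}$, with bracket $\int_{-\infty}^\cdot L$, and
\[
\Upsilon(x)=2\cdot\one_{L(x)>0}\left[\one_{x\leqslant0}+\one_{x\leqslant X_1}+L(x)\left(\frac{\one_{x>X_1}}{z(x)}-\frac{z(x)}{s(x)}\right)\right].
\]
All these processes are adapted to the smaller filtration $\mathcal G$, so $m^0$ is a $\mathcal G$-martingale. By (\ref{tanaka}), the required decomposition holds for $b=0$ with
\[
D^0(x)=\Upsilon(x)/2+\one_{x\leqslant X_1}-\one_{x\leqslant0}.
\]

We have $|\Upsilon|\leqslant8+4\cdot\one_{L>0}z^2/s$. To bound the last term, let
\[
{\rm p}(z,s):=\sqrt{2/(\pi s)}\,e^{-z^2/(2s)}\quad\textrm{and}\quad{\rm q}(z,s):=\frac z{2s}{\rm p}(z,s).
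\]
The function ${\rm q}(z,\cdot)$ is the density of the Brownian hitting time of $z$. Convolution with it in $s$ adds $z$ to the first argument of ${\rm p}$ or ${\rm q}$. On $\{L(x)>0\}$, the pair $(L(x)/2,s(x))$ has density
\[
(l,s)\longmapsto{\rm q}(l+x^-,s)\,{\rm p}(l+x^+,1-s)+{\rm p}(l+x^-,s)\,{\rm q}(l+x^+,1-s).
\]
For $x=0$ this is the classical joint law of the local and occupation times (see Karatzas and Shreve \cite{KS84}). The general case follows from the strong Markov property at the hitting time of $x$.

Multiplication by $e^{3z^2/(8s)}$ turns ${\rm p}(z,s)$ into ${\rm p}(z/2,s)$, and ${\rm q}(z,s)$ into $2{\rm q}(z/2,s)$. Hence
\[
\E_0\Big(\one_{L(x)>0}\exp\Big(\frac{3z(x)^2}{8s(x)}\Big)\Big)=3\int_0^\infty{\rm p}\Big(\frac{3l+x^-}2+x^+,1\Big)dl\leqslant2.
\]
It follows that $\E_0(|\Upsilon(x)|^k)^{1/k}\leqslant Ck$ for all $x$ and $k\geqslant2$. By Minkowski's inequality, $\|\Upsilon\|$ satisfies a bound of the same form, and so it has an exponential moment. The same is then true of $\|D^0\|$, and of
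\[
L^*\leqslant L(\min J)+4\sup|m^0|+C\|\Upsilon\|,
\]
because $\langle m^0\rangle\leqslant1$.

\medskip\noindent\textbf{Step 3: Girsanov's theorem in the space variable.}
Assume that the decomposition holds for $b$, and use the notation of Step 1. Apply Girsanov's theorem in the filtration $\mathcal G$, with the positive density process $\E_b(Z|\mathcal G_x)$. It gives a predictable process $\vartheta$, with $\mathcal I:=\int\vartheta^2L<\infty$ a.s., such that
\[
m^{b'}:=m^b-\int_{-\infty}^\cdot\rho(y)dy,\quad\textrm{where }\rho:=\vartheta L,
\]
is a continuous $\PP_{b'}$-local martingale with the same bracket. This bracket is bounded by $1$, so $m^{b'}$ is a martingale. The decomposition therefore holds for $b'$, with
\begin{equation}\label{Dbprime}
D^{b'}=D^b+\rho-gL\quad\textrm{and}\quad\|\rho\|^2\leqslant L^*\mathcal I.
\end{equation}
By uniqueness of the canonical decomposition, the result does not depend on the initial $b$.

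The two variables
\[
Z_1:=Z^{-1}\exp\Big(\int\vartheta\,dm^b-\frac{\mathcal I}2\Big)
\quad\textrm{and}\quad
Z_2:=\exp\Big(-\frac12\int\vartheta\,dm^{b'}-\frac{\mathcal I}8\Big)
\]
have $\PP_{b'}$-expectation at most $1$, and $ZZ_1Z_2^2=e^{\mathcal I/4}$. With $\alpha:=p/(1+3p)$, H\"older's inequality gives
\begin{equation}\label{energy}
\E_{b'}(e^{\alpha\mathcal I/4})\leqslant\E_{b'}(Z^p)^{1-3\alpha}.
\end{equation}
Take $b=0$. Then Step 2, (\ref{transfer}), (\ref{Dbprime}) and (\ref{energy}) give the decomposition for every drift and the first bound in (1). By (\ref{tanaka}), $\E_b(M^b(x))=0$ for every $x$. Hence $\E_b(D^b)=0$ a.e.

\medskip\noindent\textbf{Step 4: proof of (2) and (3).}
By (\ref{tanaka}), $dL=2dm^b+D'(x)dx$ on $J$, where $\E_b(\|D'\|^2)\leqslant C$. Taking expectations shows that $f_b$ is absolutely continuous. Now average over the $N$ independent paths. Doob's inequality for the martingale part, and the Cauchy--Schwarz inequality for the centred drift, give (2).

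Finally, let $b'=b_n\to b$ in $\LL^2_{\rm loc}$. On $\{\sup|X|\leqslant R\}$,
\[
\int_0^1g(X_t)^2dt\leqslant\max_{[-R,R]}L\,\int_{-R}^Rg(x)^2dx.
\]
So the left-hand side tends to $0$ in $\PP_{b_n}$-probability, and also in mean by Step 1. Pinsker's inequality gives $\dtv(\PP_{b_n},\PP_b)\to0$, and then (\ref{tv_cs}) gives $f_{b_n}\to f_b$ uniformly on $J$.

By the choice of $p$, the exponential in (\ref{Zp}) has a bounded second moment. Its expectation therefore tends to $1$. By (\ref{energy}), $\E_{b_n}(e^{\alpha\mathcal I/4})\to1$, and so $\E_{b_n}(\mathcal I^2)\to0$. With (\ref{Dbprime}) and $\|gL\|\leqslant L^*\|g\|$, this proves (3).\qed

\end{document}
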